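# A Short Proof of Generalization via Stability in Gradients for Stochastic (Compositional) Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. [2025] bound the gradient generalization error in stochastic compositional optimization (SCO) by two stability terms and two variance terms. We give a short, self-contained proof of this theorem. Earlier proofs of such bounds replace the empirical sum by a centered leave-one-out sum, and then compare datasets that differ in two positions. We apply commuting projections directly to the original summands, which removes both steps. The result is also stronger: the stability constant falls from 4 to 2, and the root mean square of the error is controlled. The printed statement needs care at three points. At each one we specify a reading and show by a counterexample that the literal reading is false.

## 1 Introduction

Stochastic compositional optimization (SCO) models learning tasks in which one expectation is nested inside another [Wang *et al.*, 2017]:

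$$\min_{x\in\mathcal X}\ \{F(x)=\mathbb E_\nu[f_\nu(\mathbb E_\omega[g_\omega(x)])]\}.\tag{1}$$

The choice $g_\omega(x)=x$ gives ordinary stochastic optimization (SO). In the non-convex setting, an algorithm seeks a point with a small empirical gradient, and one must show that the population gradient is small there too.

The main general result of Pan et al. [2025], their Theorem 3 (Generalization via Stability in Gradients), addresses this step. For $n$ outer and $m$ inner samples, it bounds the expected gradient gap by

$$4\epsilon_\nu+4C_f\epsilon_\omega+\frac{\sigma_\nu}{\sqrt n}+\frac{C_f\sigma_\omega}{\sqrt m}.\tag{2}$$

Here $\epsilon_\nu,\epsilon_\omega$ are stability parameters, $\sigma_\nu^2,\sigma_\omega^2$ are expected variances at the output, and $C_f$ is the smoothness constant of $f_\nu$.

The difficulty is that the norm sits inside the expectation, so one must find cancellation among dependent summands. The established method builds an auxiliary sum whose terms are nearly uncorrelated. This suggests a question: **can the cancellation be seen in the original sum?** We show that it can. Our contributions are as follows.

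- We prove the underlying vector inequality from one decomposition and three short estimates. Two applications give (2) with 2 in place of 4. Appendices A and B contain the whole proof, which uses only elementary facts about $L^2$.
- We give the theorem a precise formulation and show that none of our three conventions can be replaced by its literal alternative. We also derive a version for the full chain-rule gradient.

We do not revisit the optimization-error estimates that Pan et al. give for particular algorithms.

## 2 Related Work

**Stability for SO and SCO.** Uniform stability is due to Bousquet and Elisseeff [2002]. Lei [2023] introduced stability in gradients and proved the SO bound $4\epsilon+\sigma/\sqrt n$. Yang et al. [2023] used that style of argument for the inner function in SCO. The separation of outer and inner errors in Appendix B is the one used by them and by Pan et al. The proceedings version of [Pan *et al.*, 2025] only outlines its proof, so we compare with these complete arguments and their sources.

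**Second-Moment Analysis.** The leave-one-out argument comes from Feldman and Vondrák [2018]. Its shortest form known to us, and the closest earlier work, is [Bousquet *et al.*, 2020, Lemma 7 and Section 5]. Nguyen-Cung and Nguyen [2026] obtain sharp-order bounds for all moments in Hilbert space. They use coordinate projections, but apply them after the leave-one-out reduction and a further centering.

The identity in our Eq. (9) is the discrete Itô-type isometry of Decreusefond and Halconruy [2019, Theorem 2.9], which we reprove in one line. The covariance estimate of Bousquet et al. rests on the same cancellation. Our contribution is to apply it to the uncentered, unperturbed summands, so that the reduction becomes unnecessary.

## 3 The Target of Analysis and Stability

In this section, we fix the quantity to be bounded and the notion of stability.

### 3.1 The Target of Analysis

Let $S=(\nu_1,\dots,\nu_n,\omega_1,\dots,\omega_m)$ consist of two independent i.i.d. samples. The algorithm $A$ uses a random seed independent of $S$. Runs on neighboring datasets share the seed, and $\mathbb E_A$ averages over it. All maps are measurable, and the population means below are assumed to exist.

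We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices). We also write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\mathbb V_z(X)=\mathbb E_z\|X-\mathbb E_zX\|^2$. Put $g=\mathbb E_\omega g_\omega$, $g_S=\frac1m\sum_jg_{\omega_j}$, and

$$H(x)=\mathbb E_\nu[\nabla f_\nu(g(x))],\qquad H_S(x)=\frac1n\sum_{i=1}^n\nabla f_{\nu_i}(g_S(x)).$$

The target is $H(A(S))-H_S(A(S))$. The variances in (2) are

$$\sigma_\nu^2=\mathbb E_{S,A}[\mathbb V_\nu(\nabla f_\nu(g(A(S))))],\qquad \sigma_\omega^2=\mathbb E_{S,A}[\mathbb V_\omega(g_\omega(A(S)))].$$

### 3.2 Definition of Stability

Let $S^{i,\nu}$ and $S^{j,\omega}$ denote datasets obtained from $S$ by changing $\nu_i$ and $\omega_j$, respectively.

**Definition 1** (Uniform Stability in Gradients)**.** *We call $A$ $(\epsilon_\nu,\epsilon_\omega)$-uniformly stable in gradients if, for all such datasets,*

$$\sup_\nu\mathbb E_A\|\nabla f_\nu(g(A(S)))-\nabla f_\nu(g(A(S^{i,\nu})))\|^2\le\epsilon_\nu^2,\tag{3}$$

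$$\sup_\omega\mathbb E_A\|g_\omega(A(S))-g_\omega(A(S^{j,\omega}))\|^2\le\epsilon_\omega^2.\tag{4}$$

**Remark 1.** This formulation settles three points in [Pan *et al.*, 2025].

- **(a)** Their theorem writes $\nabla F-\nabla F_S$. The terms they analyze, in their Remark 2 and after their Definition 2, contain no Jacobian of $g$. They are the two parts of $H-H_S$, which we therefore take as the target.
- **(b)** Their Definition 2 prints $g_\omega$ inside $\nabla f_\nu$, while their Remark 2 and their variance term use $g$. We use $g$. If $g$ belongs to the family $\{g_\omega\}$, the printed condition implies (3).
- **(c)** Their inner condition bounds an expected vector difference, with no norm or square. We use the mean square, as in their outer condition. For deterministic algorithms this agrees with the first moment of the norm.

Section 6 shows that (2) becomes false if any one of these points is read literally.

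## 4 Theoretical Analysis of SO

We begin with a single sample $Z=(z_1,\dots,z_k)$ of i.i.d. points and an independent variable $\xi$ that carries all other randomness. Let $\phi(Z,z)=\phi(Z,z;\xi)$ take values in a Euclidean space and be integrable in the test point $z$, which has the law of $z_1$. Set

$$\mu(Z)=\mathbb E_z[\phi(Z,z)],\qquad \sigma^2=\mathbb E_{Z,\xi}[\mathbb V_z(\phi(Z,z))].$$

**Theorem 1** (Vector Generalization)**.** *Suppose that, for every $z$ and all fixed samples $s,\tilde s$ differing in at most one position,*

$$\mathbb E_\xi\|\phi(s,z)-\phi(\tilde s,z)\|^2\le\epsilon^2.\tag{5}$$

*Then*

$$\Big\|\frac1k\sum_{i=1}^k\phi(Z,z_i)-\mu(Z)\Big\|_{L^2}\le2\epsilon+\frac{\sigma}{\sqrt k}.$$

Taking $\phi(Z,\nu)=\nabla f_\nu(A(Z))$ recovers the SO theorem of Lei [2023] with half its stability constant.

**Remark 2.** The leave-one-out proof centers $\phi$ and replaces $z_i$ in the training set of the $i$-th summand. It then pays for this replacement, proves that the new summands are stable, and resamples a second point to bound their covariances.

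We keep the summands $a_i=\phi(Z,z_i)$. If $P_i$ averages over $z_i$, then $P_ia_i$ is already within $\epsilon$ of $\mu(Z)$. The remainders $a_i-P_ia_i$ are nearly orthogonal because the $P_i$ commute. Centering $\phi$ at the outset would double its stability parameter, so omitting that step also improves the constant. Table 1 summarizes the comparison.

| Reference | Values | Leave-one-out sum | Two points replaced | Bound |
|---|---|---|---|---|
| [Feldman and Vondrák, 2018] | $[0,1]$ | yes | yes | $(16\epsilon^2+2/k)^{1/2}$ |
| [Bousquet *et al.*, 2020] | $[0,L]$ | yes | yes | $O(\epsilon+L/\sqrt k)$ |
| [Lei, 2023] | vectors | yes | yes | $4\epsilon+\sigma/\sqrt k$ |
| Theorem 1 | vectors | no | no | $2\epsilon+\sigma/\sqrt k$ |

Table 1: Second-moment arguments for uniformly stable algorithms.

## 5 Theoretical Analysis of SCO

We now state Theorem 3 of Pan et al. in strengthened form.

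**Theorem 2** (Generalization via Stability in Gradients)**.** *Let $A$ satisfy Definition 1, and let each $f_\nu$ be differentiable with $C_f$-Lipschitz gradient. Then*

$$\|H(A(S))-H_S(A(S))\|_{L^2}\le2\epsilon_\nu+2C_f\epsilon_\omega+\frac{\sigma_\nu}{\sqrt n}+\frac{C_f\sigma_\omega}{\sqrt m}.$$

*In particular, $\mathbb E_{S,A}\|H(A(S))-H_S(A(S))\|$ is at most (2).*

**Remark 3.** The theorem needs no convexity, no bound on function values or gradients, and no symmetry of $A$.

The chain-rule gradients are $\nabla F=\nabla g\,H$ and $\nabla F_S=\nabla g_S\,H_S$, where $\nabla g$ is the transposed Jacobian. One more application of Theorem 1 controls their difference.

**Corollary 1** (Full Gradient)**.** *In the setting of Theorem 2, denote its bound by $B$. Suppose also that each $f_\nu$ is $L_f$-Lipschitz, each $g_\omega$ is differentiable and $L_g$-Lipschitz, and (4) holds for $\nabla g_\omega$ with parameter $\epsilon_J$. With $\sigma_J^2=\mathbb E_{S,A}[\mathbb V_\omega(\nabla g_\omega(A(S)))]$,*

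$$\|\nabla F(A(S))-\nabla F_S(A(S))\|_{L^2}\le L_gB+L_f\Big(2\epsilon_J+\frac{\sigma_J}{\sqrt m}\Big).$$

Pan et al. apply their theorem to sampling-determined algorithms in the sense of Lei [2023], and report an inner term of order $T/m$ after $T$ steps. Going through (4) would give only $\sqrt{T/m}$. The linear rate has a direct proof.

**Proposition 1** (Sampling-Determined Algorithms)**.** *In the notation of Section 4, suppose that $\xi$ determines a set $I$ of at most $T$ indices, and that $\phi(Z,\cdot)$ depends on $Z$ only through $(z_i)_{i\in I}$. Suppose that $\mathbb E_\xi[\|\phi(s,z)\|\mid i\in I]\le L$ for all $s,z$ and all $i$ with $\Pr(i\in I)>0$. Then*

$$\mathbb E\Big\|\frac1k\sum_{i=1}^k\phi(Z,z_i)-\mu(Z)\Big\|\le\frac{2LT}k+\frac\sigma{\sqrt k}.$$

**Remark 4.** The conditional bound is of the kind assumed by Lei [2023], and holds whenever $\|\phi\|\le L$. For bounds in expectation, Proposition 1 can replace either use of Theorem 1 in Appendix B.

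## 6 Evaluation of the Literal Statement

Each example takes one item of Remark 1 literally and keeps the other two conventions. All the functions are Lipschitz and smooth, and $C_f=1$ is admissible. The examples are not used in the proofs.

**(a) Chain-rule gradients.** Let $f_\nu(y)=y$, let $g_\omega(x)=\omega x$ with $\omega$ a uniform sign, and let $A\equiv0$. Every term of (2) vanishes. However, $\mathbb E|F'(0)-F_S'(0)|=\mathbb E|\frac1m\sum_j\omega_j|>0$. A Jacobian term such as the one in Corollary 1 is therefore necessary.

**(b) Outer stability at $g_\omega$.** Let $n=1$, let $\nu$ be uniform on $\{0,1,2\}$, and let $\omega$ be a uniform sign. Take

$$f_\nu'(y)=\max\{0,1-|y-\nu|\},\qquad g_\omega(x)=x+3\omega,\qquad A(S)=\nu_1.$$

Then $f'_\nu(g_\omega(A(S)))$ is always zero, so the printed outer condition holds with $\epsilon_\nu=0$. Also $\epsilon_\omega=0$, $\sigma_\nu=\sqrt2/3$ and $\sigma_\omega=3$. Thus (2) equals $\sqrt2/3+3/\sqrt m$.

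On the other hand, $H(A(S))=1/3$ and $H_S(A(S))\ge1-3|\frac1m\sum_j\omega_j|$. The expected gap is at least $2/3-3/\sqrt m$, which exceeds (2) for $m\ge1000$.

**(c) First-moment inner stability.** Fix an integer $K$, and set $m=K^2$ and $d=m^2$. Let $\omega=(t,s)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let $g_\omega(x)=sx_t$ on $\mathbb R^d$, so that $g\equiv0$. For every $\nu$, let $f'_\nu(y)$ be $y$ clipped to $[-1,1]$. The seed is a uniformly random coloring $c:\{1,\dots,d\}\to\{1,\dots,K\}$. Writing $\omega_j=(t_j,s_j)$, define

$$A(S)_t=\prod_{j:\ t_j\ne t,\ c(t_j)=c(t)}s_j.$$

Replacing one sample can change $A(S)_t$ only if its old or new index differs from $t$ and has the color of $t$. This has probability at most $2/K$, so

$$\sup_\omega\mathbb E_A|g_\omega(A(S))-g_\omega(A(S^{j,\omega}))|\le4/K.$$

We also have $\epsilon_\nu=\sigma_\nu=0$ and $\sigma_\omega=1$. With $\epsilon_\omega=4/K$, the bound (2) equals $17/K$.

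The gap equals $|X|/m$, where $X=\sum_jg_{\omega_j}(A(S))$. The $t_j$ are distinct with probability at least $1/2$. Condition on distinct values of the $t_j$ and on $c$. Then $X=\sum_bN_b\chi_b$, where $N_b$ counts the samples of color $b$ and $\chi_b$ is the product of their signs.

The $\chi_b$ of nonempty classes are independent uniform signs. Hence $\mathbb EX^2=\sum_bN_b^2\ge m^2/K$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac m{\sqrt{3K}}.$$

The unconditional expected gap is therefore at least $1/(2\sqrt{3K})$. For large $K$, this exceeds any fixed multiple of (2).

## 7 Conclusion

Generalization via stability in gradients follows from splitting each summand into its average over its own sample point and a remainder. Stability places the averages near the population mean, and commutativity makes the remainders nearly orthogonal. This proves the theorem of Pan et al., under the conventions of Remark 1, in a stronger norm and with smaller constants.

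## References

[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[Bousquet *et al.*, 2020] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, pages 610–626, 2020. arXiv:1910.07833.

[Decreusefond and Halconruy, 2019] L. Decreusefond and H. Halconruy. Malliavin and Dirichlet structures for independent random variables. *Stochastic Processes and their Applications*, 2019. Numbering as in arXiv:1707.07915.

[Feldman and Vondrák, 2018] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *NeurIPS*, 2018. arXiv:1812.09859.

[Lei, 2023] Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. In *COLT*, pages 191–227, 2023.

[Nguyen-Cung and Nguyen, 2026] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

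[Pan *et al.*, 2025] X. Pan, J. Liu, H. Kuang, Y. Li, L. Chen, and Z. Qu. Stability and generalization for stochastic (compositional) optimizations. In *IJCAI*, pages 6039–6047, 2025.

[Wang *et al.*, 2017] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

[Yang *et al.*, 2023] M. Yang, X. Wei, T. Yang, and Y. Ying. Stability and generalization of stochastic compositional gradient descent algorithms. arXiv:2307.03357, 2023.

## Appendix

### A Proof of Theorem 1

Let $z'$ be one more independent sample point, and let $Z^j$ be $Z$ with $z_j$ replaced by $z'$. Since $\xi$ is independent of the sample points, (5) remains valid when they are substituted into it. We may assume that all variables below lie in $L^2$ (see the note after the proof).

Let $P_j$ integrate out $z_j$, and let $D_j=\mathrm{Id}-P_j$. The $P_j$ are conditional expectations and commute by Fubini's theorem. Hence the $D_j$ are commuting orthogonal projections on $L^2$. With $a_i=\phi(Z,z_i)$ and $\mu=\mu(Z)$, write

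$$\sum_i(a_i-\mu)=\sum_i(P_ia_i-\mu)+\sum_iD_ia_i.\tag{6}$$

By Jensen's inequality and (5),

$$\|P_ia_i-\mu\|_{L^2}=\big\|\mathbb E_{z'}[\phi(Z^i,z')-\phi(Z,z')]\big\|_{L^2}\le\epsilon.\tag{7}$$

Since $D_j$ is a contraction, for all $i,j$ we have

$$\|D_ja_i\|_{L^2}\le\|a_i-\phi(Z^j,z_i)\|_{L^2}+\|D_j\phi(Z^j,z_i)\|_{L^2}\le\epsilon+\sigma\mathbf 1_{\{i=j\}}.\tag{8}$$

Indeed, for $j\ne i$, the variable $\phi(Z^j,z_i)$ does not involve $z_j$, so $D_j$ annihilates it. For $j=i$, we get $\phi(Z^i,z_i)-\mu(Z^i)$. This has norm $\sigma$, because $(Z^i,z_i)$ has the law of $(Z,z')$.

Self-adjointness and commutativity give $\langle D_ia_i,D_ja_j\rangle=\langle a_i,D_jD_ia_j\rangle=\langle D_ja_i,D_ia_j\rangle$ in $L^2$. By Cauchy–Schwarz and (8),

$$\Big\|\sum_iD_ia_i\Big\|_{L^2}^2=\sum_{i,j}\langle D_ja_i,D_ia_j\rangle\le k^2\epsilon^2+2k\epsilon\sigma+k\sigma^2\le(k\epsilon+\sqrt k\,\sigma)^2.\tag{9}$$

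By (7) and (9), the sum (6) has norm at most $2k\epsilon+\sqrt k\,\sigma$. Divide by $k$. ∎

*Note on integrability.* There is nothing to prove unless $\epsilon$ and $\sigma$ are finite. Fix a sample $s_0$ and subtract $\mu(s_0)$, which depends only on $\xi$, from $\phi$. This changes neither the hypothesis nor the conclusion. Changing one position at a time in (5) then gives $\|\mu(Z)\|_{L^2}\le k\epsilon$. Thus $\phi(Z,z')$ and its equally distributed copies $\phi(Z^i,z_i)$ lie in $L^2$. By (5), so do $a_i$, $\phi(Z^j,z_i)$ and $\phi(Z^i,z')$.

### B Proof of Theorem 2

Write $x=A(S)$. The triangle inequality and the smoothness of $f_\nu$ give

$$\|H(x)-H_S(x)\|\le\Big\|H(x)-\frac1n\sum_i\nabla f_{\nu_i}(g(x))\Big\|+C_f\|g(x)-g_S(x)\|.$$

For the first term, apply Theorem 1 with $Z=(\nu_i)_i$ and $\phi(Z,\nu)=\nabla f_\nu(g(A(S)))$, where $\xi$ consists of the seed and $(\omega_j)_j$. Averaging (3) over the $\omega_j$ gives (5). This term therefore has $L^2$ norm at most $2\epsilon_\nu+\sigma_\nu/\sqrt n$.

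For the second term, take $Z=(\omega_j)_j$ and $\phi(Z,\omega)=g_\omega(A(S))$, where $\xi$ consists of the seed and $(\nu_i)_i$. Now (4) gives (5), so $\|g(x)-g_S(x)\|_{L^2}\le2\epsilon_\omega+\sigma_\omega/\sqrt m$. The triangle inequality in $L^2$ completes the proof. ∎

### C Proof of Corollary 1

The Lipschitz assumptions justify differentiation under the expectations, by dominated convergence. They also bound the operator norms of $\nabla g_S$ and $H$ by $L_g$ and $L_f$, respectively. At the point $A(S)$,

$$\nabla F-\nabla F_S=\nabla g_S\,(H-H_S)+(\nabla g-\nabla g_S)\,H.$$

Apply Theorem 2 to the first term, and Theorem 1 with $\phi(Z,\omega)=\nabla g_\omega(A(S))$ to the second. ∎

### D Proof of Proposition 1

Let $a_i=\phi(Z,z_i)$ and $\mu=\mu(Z)$. The sampled indices contribute

$$\mathbb E\Big\|\sum_{i\in I}(a_i-\mu)\Big\|\le2L\sum_i\Pr(i\in I)\le2LT.$$

Given $\xi$ and $(z_i)_{i\in I}$, the other terms $a_i-\mu$ are independent and centered, each with variance $\mathbb V_z(\phi(Z,z))$. Their sum thus has $L^2$ norm at most $\sqrt k\,\sigma$. Add the two bounds and divide by $k$. ∎
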